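# Weighting Analysis of Survival Outcomes Using Pseudo-observations: A Finite-Sample Theory for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* Comparative studies often have right-censored outcomes, and pseudo-observations offer a way to analyze them with methods built for complete data. The existing limit theory justifies this for weights that depend smoothly on a finite-dimensional parameter, and for horizons at which a positive fraction of units is still at risk. We remove both restrictions. A weighted sum of jackknife Kaplan–Meier pseudo-observations equals its complete-data counterpart, plus a sum of conditionally independent terms, plus a remainder. We bound the mean square of the remainder with a universal constant, for every sample size, configuration of survival times and censoring distribution, and for all weights that do not use the censoring times. Complete-data limit theorems therefore carry over to censored outcomes, including those for machine-learned weights and for the unrestricted mean survival time. A simple correction to the complete-data sandwich formula gives a consistent variance estimator. Under a mild assumption on the residual lifetime, our tail condition for the unrestricted mean cannot be weakened.

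*Key words and phrases:* Balancing weights, causal inference, jackknife, mean survival time, variance estimation.

## 1. Introduction

Observational comparisons of survival must deal with confounding and censoring together. Pseudo-observations (Andersen et al., 2003) separate the two tasks: a jackknife of the Kaplan–Meier estimator produces one number per unit, and these numbers are then weighted like ordinary outcomes. Andersen et al. (2017) used inverse probability weights in this way. Zeng et al. (2021) treated the balancing weights of Li et al. (2018) and Li and Li (2019). Their Theorem 1 gives consistency and asymptotic normality under completely independent censoring, a parametric propensity score and a continuously differentiable tilting function.

That theorem rests on a second-order von Mises expansion (Graw et al., 2009; Jacobsen and Martinussen, 2016; Overgaard et al., 2017). The closest later result is due to Overgaard (2025). For parametric estimating equations with bounded outcomes and a positive probability of being at risk at the horizon, he wrote the asymptotic variance as the complete-data variance plus an explicit censoring term. Jin and Fang (2026) combine pseudo-observations with machine learning, without a limit theorem. Cwiling et al. (2024) handle their dependence in prediction by splitting the sample. Westling et al. (2024) and Sandqvist (2024) allow machine learning and covariate-dependent censoring, but study different estimators, which require conditional survival and censoring models.

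Three questions remain. First, matching weights, learned weights and heavy-tailed weights fall outside the smooth parametric theory. Second, the von Mises expansion does not reach the end of follow-up, so Zeng et al. (2021) treat the effect on unrestricted mean survival only as an approximation. The whole-line results of Gill (1983), Stute (1995) and Akritas (2000) concern Kaplan–Meier curves and integrals, not weighted pseudo-observations. Third, the expansion gives no error bound at a fixed sample size.

In this paper we answer these questions with one inequality. We hold the survival times fixed and run the redistribute-to-the-right algorithm of Efron (1967) on the full sample and all leave-one-out samples at once. Apart from two boundary terms, the weighted sum is then an exact martingale. Some ingredients have precedents. Censoring martingales given the complete data go back to Robins and Rotnitzky (1992). Li and Small (2023) condition on event times to study the logrank test, and Stute and Wang (1994) computed the unweighted jackknife exactly. The form of our limiting variance is that of Overgaard (2025). The new results are the finite-sample inequality, the limit theory and variance estimator derived from it, and a converse for the tail condition.

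## 2. Weighting with survival outcomes

### 2.1 Outcomes, causal estimands and assumptions

Unit $i=1,\dots,N$ has treatment $Z_i\in\{1,\dots,J\}$, covariates $X_i$, potential survival times $T_i(j)\in(0,\infty)$ and survival time $T_i=T_i(Z_i)$. With censoring time $C_i>0$, we observe $Z_i$, $X_i$, $\widetilde T_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$.

Let $\nu\ge0$ be nondecreasing, with $\nu(u)=\nu(u\wedge t)$ for a horizon $t\le\infty$, and put $\nu_i=\nu(T_i)$. The choices $\mathbf 1\{u\ge t\}$, $u\wedge t$ and $u$ give the survival probability, the restricted mean and the unrestricted mean. **From now on $T_i$ stands for $T_i\wedge t$**, with $\widetilde T_i$ and $\Delta_i$ redefined accordingly. We call the horizon *interior* if $t<\infty$ and $\Pr(\widetilde T\ge t)>0$. For a tilting function $h\ge0$ with $0<\mathbb Eh(X)<\infty$, the estimand is
$$\tau=m_j-m_{j'},\qquad m_j=\mathbb E\{h(X)\nu(T(j))\}/\mathbb Eh(X).$$

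Let $\mathcal G$ be generated by all treatments, covariates and potential survival times, and by any auxiliary randomization used to build the weights. We use the following assumptions.

- **(A1)** $T_i(j)$ is independent of $\mathbf 1\{Z_i=j\}$ given $X_i$.
- **(A2)** $e_j(X)=\Pr(Z=j\mid X)>0$.
- **(A3)** The $C_i$ are i.i.d. and independent of $\mathcal G$, with $G(s)=\Pr(C>s)$.

Only the causal interpretation uses (A1) and (A2). All distributions may have atoms. The measure $d(1/G)$ gives $[0,s]$ the mass $1/G(s)-1$. It has an infinite atom if $G$ jumps to zero, and we set $0\cdot\infty=0$.

### 2.2 General weights with pseudo-observations

Let $\widehat F$ be the Kaplan–Meier distribution, and $\widehat F_{-i}$ its version without unit $i$. The pseudo-observations are
$$\widehat\theta_i=N\int\nu\,d\widehat F-(N-1)\int\nu\,d\widehat F_{-i}.$$
If the largest observation of a sample is censored, the unassigned mass may be placed anywhere between that observation and the full-sample maximum $\max_l\widetilde T_l$. The left end is Efron's convention. The right end gives the mean restricted to the longest observed follow-up, corresponding to the proposal of Zeng et al. (2021) for $t=\infty$.

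For any $\mathcal G$-measurable weights $a=(a_1,\dots,a_N)$ and any statistic $\widehat\kappa$, we compare
$$\widehat\tau=\frac1N\sum_ia_i\widehat\theta_i+\widehat\kappa\qquad\text{with}\qquad\widehat\tau^{\circ}=\frac1N\sum_ia_i\nu_i+\widehat\kappa. \tag{2.1}$$
The estimator of Zeng et al. (2021) has $\widehat\kappa=0$ and
$$a_i=\frac{N\mathbf 1\{Z_i=j\}\widehat w_j(X_i)}{\sum_l\mathbf 1\{Z_l=j\}\widehat w_j(X_l)}-\frac{N\mathbf 1\{Z_i=j'\}\widehat w_{j'}(X_i)}{\sum_l\mathbf 1\{Z_l=j'\}\widehat w_{j'}(X_l)}, \tag{2.2}$$
where $\widehat w_j$ estimates $h/e_j$. Matching, calibration and augmented estimators also have the form (2.1).

## 3. Theoretical properties

We give a finite-sample expansion, then a limit theorem with a variance estimator, and finally a converse. Proofs are in the Appendix.

Let $n(s)=\#\{l:T_l>s\}$. When $n(s)>0$, define
$$\bar\nu(s)=\frac1{n(s)}\sum_{T_l>s}\nu_l,\qquad z_l(s)=\nu_l-\bar\nu(s),\qquad b(s)=\frac1{n(s)}\sum_{T_l>s}a_lz_l(s).$$
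With the mean-one martingales $\xi_i(s)=\mathbf 1\{C_i>s\}/G(s)$, put
$$L(a)=\sum_i\int\mathbf 1\{T_i>s\}(a_iz_i-b)\,d\xi_i,\qquad V(a)=\int\sum_{T_l>s}(a_lz_l-b)^2\,d(1/G).$$
The remainder will be controlled by
$$\|a\|_*^2=\max_{s\ge0:\,n(s)>0}\frac1{n(s)}\sum_{T_l>s}a_l^2,\qquad \rho=\int\min\Big\{1,\frac1{n(s)G(s)}\Big\}Q(s)\,d(1/G)(s),$$
where $Q(s)=\sum_l\{\nu_l-\nu(s)\}_+^2$. The norm $\|a\|_*$ lies between the root mean square and the maximum of the $|a_i|$. When $\rho<\infty$, the summands of $L(a)$ are independent and centered given $\mathcal G$, with total variance $V(a)<\infty$.

**Theorem 1.** *There is a universal constant $K$ such that, under (A3), for all $N\ge2$ and all $\mathcal G$-measurable weights, on $\{\rho<\infty\}$,*
$$\mathbb E\Big[\Big\{\sum_ia_i\widehat\theta_i-\sum_ia_i\nu_i-L(a)\Big\}^2\,\Big|\,\mathcal G\Big]\le K\|a\|_*^2\,\rho. \tag{3.1}$$
*If $t<\infty$, $G(t-)>0$ and $n_t=\#\{i:T_i\ge t\}>0$, the right side is at most*
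$$\frac{K\nu(t)^2}{G(t-)^2}\cdot\frac{\sum_ia_i^2}{n_t}. \tag{3.2}$$

Theorem 1 assumes nothing about the joint law of the weights and survival times. At an interior horizon with i.i.d. survival times, the remainder is smaller than the natural scale $(\sum a_i^2)^{1/2}$ by a factor of order $N^{-1/2}$. This is true even for inverse probability weights with infinite variance.

Now let the $T_i$ be i.i.d., with $S(s)=\Pr(T>s)$, $\mu(s)=\mathbb E\{\nu(T)\mid T>s\}$ and $Q_0(s)=\mathbb E\{\nu(T)-\nu(s)\}_+^2$. We use two conditions.

- **(M)** $\mathbb E\nu(T)^2+\int Q_0\,d(1/G)<\infty$.
- **(W)** $\|a\|_*=O_p(1)$ and $\max_i|a_i|=o_p(N^{1/2})$.

At an interior horizon, (M) is automatic and the first part of (W) is equivalent to $\sum a_i^2=O_p(N)$. For the unrestricted mean, Fubini's theorem turns (M) into
$$\int_0^\infty\frac{\mathbb E(T-s)_+}{G(s)}\,ds<\infty. \tag{3.3}$$

To estimate the variance, sort the units by $\widetilde T_i$. At ties, put failures first and censored units in random order. For a censored unit $c$, let $R_c$ consist of $c$ and all later units, and let $\bar a_{R_c}$ be their mean weight. Define
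$$\widehat\Gamma=\sum_{c:\,\Delta_c=0}\Big\{\frac1{|R_c|}\sum_{l\in R_c}(a_l-\bar a_{R_c})\widehat\theta_l\Big\}^2. \tag{3.4}$$

**Theorem 2.** *Let the $T_i$ be i.i.d., and assume (A3), (M) and (W).*

*(a) $\sum_ia_i(\widehat\theta_i-\nu_i)=L(a)+o_p(N^{1/2})$ and $V(a)=O_p(N)$.*

*(b) For every real $y$,*
$$\mathbb E\Big[\exp\Big\{\mathrm iyN^{-1/2}\sum_ia_i(\widehat\theta_i-\nu_i)\Big\}\,\Big|\,\mathcal G\Big]-\exp\Big\{-\frac{y^2V(a)}{2N}\Big\}\to_p0.$$

*(c) If the $d_i$ are $\mathcal G$-measurable, $\sum d_i^2=O_p(N)$ and $\sum(\widehat d_i-d_i)^2=o_p(N)$, then*
$$\sum_i(a_i\widehat\theta_i+\widehat d_i)^2-\widehat\Gamma=\sum_i(a_i\nu_i+d_i)^2+V(a)+o_p(N).$$

*(d) If $\sum(a_i-A_i)^2=o_p(N)$, where $(A_i,T_i)$ are i.i.d. and $\mathbb EA^2<\infty$, then $V(a)/N$ converges in probability to*
$$\sigma_C^2=\int S(s)\,\mathbb V[A\{\nu(T)-\mu(s)\}\mid T>s]\,d(1/G)(s)<\infty. \tag{3.5}$$

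Thus censoring adds Gaussian noise to the complete-data estimator, however the weights were obtained.

**Corollary 1.** *In Theorem 2, suppose $V(a)/N\to_p\sigma_C^2$, a constant. Suppose also that $\sqrt N(\widehat\tau^\circ-\tau)=Y_N+o_p(1)$, where $Y_N$ is $\mathcal G$-measurable and $Y_N\to_dY$.*

*(a) $\sqrt N(\widehat\tau-\tau)\to_dY+\sigma_C\mathcal N$, where $\mathcal N$ is standard normal and independent of $Y$.*

*(b) Suppose $Y_N=N^{-1/2}\sum\psi_i$ for i.i.d., centered, $\mathcal G$-measurable $\psi_i$ with finite variance, and $\sum(a_i\nu_i+\widehat d_i-\psi_i)^2=o_p(N)$. Then*
$$\widehat\sigma^2=\frac1N\Big\{\sum_i(a_i\widehat\theta_i+\widehat d_i)^2-\widehat\Gamma\Big\}\to_p\mathbb V(\psi)+\sigma_C^2.$$

The next corollary extends Theorem 1 of Zeng et al. (2021) to every horizon $t\le\infty$ satisfying (M).

**Corollary 2.** *Let the units be i.i.d., and assume (A1)–(A3) and (M). In (2.2), let $\widehat w_j=w_j(\cdot\,;\widehat\gamma)$, where $w_j$ is continuously differentiable in $\gamma$ and equals $h/e_j$ at $\gamma_0$. Let $\widehat\gamma$ be computed from treatments and covariates, and be asymptotically linear with centered, square-integrable influence function $\lambda(Z,X)$. Suppose that near $\gamma_0$,*
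$$|w_Z(X;\gamma)|+\|\partial_\gamma w_Z(X;\gamma)\|\le B(Z,X),$$
*where either $\mathbb E(B^4\mid T)$ is bounded, or the horizon is interior and $\mathbb EB^2<\infty$. Then*
$$\sqrt N(\widehat\tau-\tau)\to_d\mathcal N\{0,\ \mathbb V(\psi^{(j)}-\psi^{(j')})+\sigma_C^2\}.$$
*Here $\sigma_C^2$ is (3.5) with $A=(\mathbf 1\{Z=j\}w_j-\mathbf 1\{Z=j'\}w_{j'})/\mathbb Eh$, and*
$$\psi^{(j)}=\frac{\mathbf 1\{Z=j\}w_j\{\nu(T)-m_j\}+c_j^\top\lambda}{\mathbb Eh},\qquad c_j=\mathbb E[\mathbf 1\{Z=j\}\{\nu(T)-m_j\}\partial_\gamma w_j],$$
*all evaluated at $\gamma_0$. If $\lambda$ is estimated consistently in empirical mean square, the plug-in version of $\widehat\sigma^2$ is consistent.*

**Remark 1.** To compute $\widehat\sigma^2$, insert the pseudo-observations in the complete-data sandwich formula and subtract $\widehat\Gamma/N$. The correction takes one sort and a few cumulative sums. It needs no second-order influence function, unlike the estimators of Overgaard et al. (2018) and Zeng et al. (2021). Since $\widehat\Gamma\ge0$, the known conservativeness of the uncorrected sandwich extends to the setting of Corollary 1(b).

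**Remark 2.** Theorem 2(a)–(c) does not require the weights to converge. At an interior horizon, (W) holds if the weights have uniformly bounded moments of some order above two. Nearest-neighbor matching weights have this property under the conditions of Abadie and Imbens (2006, Lemma 3).

**Remark 3.** In an augmented estimator, the outcome regressions enter only through $\widehat\kappa$, so they may be trained on censored data. Suppose the fitted propensity scores are bounded away from zero and consistent in empirical mean square. Then (W) and Theorem 2(d) apply to the inverse probability weights. Whenever the usual cross-fitting expansion of $\widehat\tau^\circ$ holds (Chernozhukov et al., 2018), Corollary 1 gives the limit of $\widehat\tau$. The pseudo-observations in (2.1) are computed once, on the whole sample.

**Remark 4.** If the censoring law differs between strata, such as treatment arms, the pseudo-observations should be computed within strata. Theorem 1 applies to each stratum, since it is conditional on $\mathcal G$.

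Our last result shows that the tail condition is needed even in the simplest design.

**Theorem 3.** *Let $\nu(u)=u$ and let the $T_i$ be i.i.d. Assume (A3), $\mathbb ET^2<\infty$ and $G(T-)>0$ almost surely. Assign two treatments by independent fair coins, independently of all $(T_i,C_i)$. Let $\widehat\tau$ be the difference between the arm averages of the $\widehat\theta_i$. If*
$$\int S(s)\,\mathbb V(T\mid T>s)\,d(1/G)(s)=\infty, \tag{3.6}$$
*then $\liminf_N\Pr(\sqrt N|\widehat\tau|>y)\ge3/16$ for every $y$. Consequently, if $\{\mu(s)-s\}^2\le K_0\mathbb V(T\mid T>s)$ for some $K_0$ whenever $S(s)>0$, then $\sqrt N\widehat\tau$ is asymptotically normal if and only if (3.3) holds.*

For exponential survival and censoring times, for example, root-$N$ asymptotic normality holds exactly when the probability of being censored is below one half.

## 4. Discussion

Under completely independent censoring, the validity of a weighted pseudo-observation estimator reduces to that of its complete-data version, together with (M) and (W). Smoothness of the weights and positivity at the horizon play no role in this reduction.

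Some limitations remain. We retain (A3), at least within strata, and do not treat censoring that depends on continuous covariates. We make no claim of semiparametric efficiency. We have not optimized $K$ or studied $\widehat\sigma^2$ by simulation. Without the residual-lifetime assumption of Theorem 3, there is a gap between the sufficient condition (3.3) and the necessary finiteness of the integral in (3.6).

## Appendix: Proofs

Write $\alpha=\|a\|_*^2$. In A.1–A.4 we condition on $\mathcal G$, and $K$ is a universal constant that may change from line to line.

### A.1 A change of time

Let $\chi(x)=\inf\{s:G(s)\le e^{-x}\}$. We may take $C_i=\chi(E_i)$ with independent standard exponential $E_i$. Since $\chi(x)\le s$ exactly when $x\le-\log G(s)$, the map $\chi$ carries $e^xdx$ to $d(1/G)$. Functions of $s$ are evaluated below at $s=\chi(x)$. Put
$$\mathcal P(x)=\{l:T_l>\chi(x)\},\qquad R(x)=\{l\in\mathcal P(x):E_l\ge x\},\qquad r=|R|.$$
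Then $n=|\mathcal P|$, and $\varepsilon:=\min(1,e^x/n)\le\min\{1,1/(nG)\}$.

Unit $c$ is censored exactly when $c\in\mathcal P(E_c)$. We then say that it is censored at time $E_c$. These times are distinct, and they realize the random tie-breaking in (3.4), with $R_c=R(E_c)$. Each member of $R(x)$ is censored at rate one. Let $M_c$ be the compensated counting process of that event. Because $\xi_i(s)$ is the value of $e^x\mathbf 1\{E_i>x\}$ at $x=-\log G(s)$,
$$L(a)=\sum_c\int e^xg_c\,dM_c,\qquad g_c=b-a_cz_c. \tag{A.1}$$

The *count history* at $x$ consists of the censoring times before $x$ and the values $r(y)$, $y\le x$. Permuting the $E_l$, $l\in\mathcal P(x)$, leaves it unchanged. This gives:

**(E)** Given the count history, $R(x)$ is a simple random sample of size $r(x)$ from $\mathcal P(x)$. Fix $c\in\mathcal P(x)$ and condition also on $E_c\ge x$. Then, for $y\le x$ and given the count history at $y$, the set $R(y)\setminus\{c\}$ is a simple random sample from $\mathcal P(y)\setminus\{c\}$.

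Integrating over level sets shows that
$$\sum_la_l^2F(T_l)\le\alpha\sum_lF(T_l)\quad\text{for every nondecreasing }F\ge0. \tag{A.2}$$
Let $f_l=\nu_l-\nu(s)$. On $\mathcal P$ we have $z_l=f_l-\bar f$ and $n\bar f^2\le Q$, where $\bar f$ is the mean over $\mathcal P$. Hence, with sums over $\mathcal P$,
$$\sum a_l^2\le\alpha n,\quad\sum z_l^2\le\sum f_l^2=Q,\quad\sum a_l^2f_l^2\le\alpha Q,\quad\sum g_l^2\le\sum a_l^2z_l^2\le4\alpha Q. \tag{A.3}$$

### A.2 An exact martingale

We use Efron's (1967) description of the Kaplan–Meier distribution. Give each unit mass one, and let each censored unit in turn share its mass equally among the other units at risk. The final masses, divided by the sample size, are the Kaplan–Meier masses.

Run this algorithm on the full sample and on each sample without one unit $i$. For now, let a unit censored while alone in its risk set keep its mass and its true value $\nu_l$. Let $\Theta(x)$ and $\Theta_{-i}(x)$ be the resulting totals of mass times $\nu_l$.

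In the full sample, every unit at risk at $x$ has mass $W=\prod r/(r-1)$, the product running over earlier censorings with $r\ge2$. Let $W_{-i}$ be the corresponding product for the sample without $i$. For all $i\in R(x)$ it has the same value $\widetilde W=\prod(r-1)/(r-2)$, taken over earlier censorings with $r\ge3$. Define
$$U=\sum_ia_i(W-W_{-i}),\qquad\omega_c=U+a_c\widetilde W=\sum_ia_iW-\sum_{i\ne c}a_iW_{-i}\quad(c\in R).$$
Let $\nu'_c$ be the mean of $\nu_l$ over $R\setminus\{c\}$, with $\nu'_c=\nu_c$ if $r=1$. Put $\delta_c=-U(\nu_c-\nu_c')+\widetilde WH_c$, where
$$H_c=\begin{cases}0,&r=1,\\-(a_c+a_k)(\nu_c-\nu_k),&R=\{c,k\},\\-a_c(\nu_c-\nu'_c)+(r-2)^{-1}\sum_{l\in R\setminus\{c\}}a_l(\nu_l-\nu'_c),&r\ge3.\end{cases}$$

**Lemma 1.** *We have*
$$\sum_ia_i(\widehat\theta_i-\nu_i)=\sum_c\int\delta_c\,dM_c+\Omega_1+\Omega_2.$$
*If some $c$ is censored when $R=\{c\}$, then $\Omega_1=-\omega_cf_c$ at that time. If some $c$ is censored when $R=\{c,k\}$, then $|\Omega_2|\le\widetilde W|a_k|(f_c+f_k)$ at that time. Otherwise the respective term is zero.*

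*Proof.* The process $\sum_ia_i(\Theta-\Theta_{-i})$ starts at $\sum a_i\nu_i$. When $c$ is censored, $\Theta$ changes by $-W(\nu_c-\nu_c')$. The change in $\Theta_{-i}$ is $-W_{-i}(\nu_c-\nu'_c)$ if $i\notin R$, and zero if $i=c$. For $i\in R\setminus\{c\}$, it is zero if $r=2$, and it is
$$-\widetilde W\Big(\nu_c-\nu_c'+\frac{\nu_i-\nu'_c}{r-2}\Big)$$
if $r\ge3$. Summing gives the jump $\delta_c$.

Within any one sample, the possible jumps sum to zero over the units at risk. So each total is a martingale and $\sum_{c\in R}\delta_c=0$. The sum of the jumps therefore equals $\sum_c\int\delta_c\,dM_c$.

It remains to correct the value given to a unit censored alone. If $R=\{c\}$, its value changes from $\nu_c$ to $\nu(C_c)$ in every sample containing $c$, which gives $\Omega_1$. If $R=\{c,k\}$, only the sample without $k$ is affected. There the new value lies in $[\nu(C_c),\nu_k]$, which gives the bound on $\Omega_2$. ∎

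### A.3 Two moment bounds

**Lemma 2.** *Fix $x$ and $c\in\mathcal P(x)$, and let $\mathbb E_c$ denote expectation given $E_c\ge x$. At time $x$,*
$$\mathbb E_c\{\widetilde W^2/r+(\widetilde W-e^x)^2\}\le Ke^{2x}\varepsilon,\qquad\mathbb E_cU^2\le Ke^{2x}\varepsilon(\alpha+a_c^2).$$

*Proof.* Under $\mathbb E_c$, censorings before $x$ occur at rate $q=r-1$, and $W=\prod(1+1/q)$. The values of $q$ at these censorings are distinct and at least $r(x)$, so
$$\sum q^{-2}\le2/r(x). \tag{A.4}$$

Let $x_0=\inf\{y:q(y)=0\}$. For $p=1,2,4$, the process
$$\Pi_p(y)=e^{-p(y\wedge x_0)}\prod_{\text{censorings up to }y}(1+p/q)$$
is a bounded mean-one martingale on $[0,x]$. Since $(1+p/q)^2\le(1+2p/q)e^{p^2/q^2}$, (A.4) gives $\Pi_1^2\le K\Pi_2$ and $\Pi_2^2\le K\Pi_4$. By Doob's inequality, $\Pi^*=\sup_{y\le x}\Pi_2(y)$ satisfies $\mathbb E_c(\Pi^*)^2\le K$.

Also $r(x)-1$ is binomial with parameters $n-1$ and $e^{-x}$. Thus $\mathbb E_c[1/\{r(r+1)\}]\le e^{2x}/\{n(n+1)\}$, and $\mathbb E_cr^{-2}\le2\varepsilon^2$. By Cauchy–Schwarz,
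$$\mathbb E_c\{\Pi^*/r(x)\}\le K\varepsilon. \tag{A.5}$$

We have $W^2\le Ke^{2x}\Pi_2(x)$. If $r(x)\ge2$, then $W=e^x\Pi_1(x)$. If $r(x)=1$, then $(W-e^x)^2\le Ke^{2x}\Pi^*/r(x)$. Moreover, by (A.4) and (A.5),
$$\mathbb E_c\{\Pi_1(x)-1\}^2=\mathbb E_c\sum\Pi_1(y-)^2/q^2\le K\varepsilon,$$
the sum running over censoring times $y<x$. Hence $\mathbb E_c\{W^2/r+(W-e^x)^2\}\le Ke^{2x}\varepsilon$.

A censoring multiplies $\widetilde W/W$ by $q^2/(q^2-1)$ if $q\ge2$, and by $1/2$ if $q=1$. Since $\prod_{q\ge m}q^2/(q^2-1)=m/(m-1)$ for $m\ge2$,
$$\widetilde W\le2W,\qquad|\widetilde W-W|\le2W/r. \tag{A.6}$$
This proves the first assertion.

For the second, suppose $k$ is censored, and let $\bar a'$ be the mean weight on $R\setminus\{c\}$. If $q\ge2$, then $W$ and the $W_{-i}$ with $i\notin R$ are multiplied by $1+1/q$. The product $W_{-k}$ is unchanged, and the remaining $W_{-i}$ are multiplied by $q/(q-1)$. Therefore
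$$\omega_c^{\rm new}=(1+1/q)\,\omega_c+\widetilde W(a_k-\bar a')/(q-1).$$
If $q=1$, the same calculation gives $\omega_c^{\rm new}=2\omega_c+a_k\widetilde W$.

Thus $\omega_c/W=a_c+D+D'$, where $D$ and $D'$ start at zero. At censorings with $q\ge2$, $D$ jumps by
$$\eta_k=(\widetilde W^{\rm new}/W^{\rm new})(a_k-\bar a')/q.$$
The process $D'$ has at most one jump, of size at most $|a_k|$, at a censoring with $q=1$.

The jump of $\Pi_2$ does not depend on which $k$ is censored, and $\sum_k\eta_k=0$. The product rule therefore gives $\mathbb E_c\{\Pi_2(x)D(x)^2\}=\mathbb E_c\sum\Pi_2(y)\eta_k^2$. Also, $\Pi_2$ is constant after $D'$ jumps. Compensating and using (A.6),
$$\mathbb E_c[\Pi_2(x)\{D(x)^2+D'(x)^2\}]\le4\int_0^x\mathbb E_c\Big[\Pi_2(y-)\frac{1+2/q}{q^2}\sum_{k\in R(y)\setminus\{c\}}a_k^2\,;\ q\ge1\Big]dy.$$
By (E) and (A.3), the inner sum has conditional mean at most $2\alpha q$ given the count history. The right side is then at most
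$$8\alpha\,\mathbb E_c\sum\Pi_2(y)/q^2\le K\alpha\varepsilon,$$
by (A.4) and (A.5). Finally, $U=a_c(W-\widetilde W)+W(D+D')$. Apply (A.6) and $W^2\le Ke^{2x}\Pi_2(x)$. ∎

**Lemma 3.** *Let $R$ be a simple random sample of size $r\ge1$ from $\mathcal P$. Then, for $v=z$ or $v=f$,*
$$\mathbb E\Big(\sum_Ra_l^2\sum_Rv_l^2\Big)\le\frac{5r^2\alpha Q}n,\qquad\mathbb E\sum_Rg_c^2\le\frac{4r\alpha Q}n,\qquad\mathbb E\sum_R(H_c-g_c)^2\le\frac{K\alpha Q}n.$$

*Proof.* A unit is sampled with probability $r/n$, and a pair with probability at most $(r/n)^2$. With (A.3), this gives the first two bounds. They imply the third when $r\le2$.

For $r\ge3$, let bars denote means over $R$. Substituting $\nu_c-\nu'_c=r(z_c-\bar z)/(r-1)$ gives
$$H_c-g_c=\frac{2g_c}{r-2}+\frac r{r-2}\big\{(\overline{az}-b)+\bar z(a_c-\bar a)\big\}+\frac{r\bar a(z_c-\bar z)}{(r-1)(r-2)}.$$
Hence $\sum_R(H_c-g_c)^2$ is at most $K$ times
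$$r^{-2}\sum_Rg_c^2+r(\overline{az}-b)^2+\bar z^2\sum_Ra_l^2+r^{-3}\sum_Ra_l^2\sum_Rz_l^2.$$
The first and last terms have already been bounded. The second has mean at most $n^{-1}\sum_{\mathcal P}a_l^2z_l^2$.

For the third, recall that $\sum_{\mathcal P}z_l=0$. Given $k\in R$, the sum $r\bar z$ has mean $z_k(n-r)/(n-1)$ and variance at most $(r-1)Q/(n-1)\le rQ/n$. Thus
$$\mathbb E\Big(\bar z^2\sum_Ra_l^2\Big)\le\frac1{rn}\sum_{k\in\mathcal P}a_k^2\Big(z_k^2+\frac{rQ}n\Big)\le\frac{5\alpha Q}n.\qquad∎$$

### A.4 Proof of Theorem 1

By (A.1) and Lemma 1, the remainder is
$$\sum_c\int(\delta_c-e^xg_c)\,dM_c+\Omega_1+\Omega_2.$$
The first term has second moment $\int\mathbb E\sum_{c\in R}(\delta_c-e^xg_c)^2dx$. Write
$$\delta_c-e^xg_c=-U(\nu_c-\nu'_c)+\widetilde W(H_c-g_c)+(\widetilde W-e^x)g_c.$$

Since $\sum_R(\nu_c-\nu_c')^2\le4\sum_Rz_c^2$, Lemma 2 and (A.3) give
$$\mathbb E\sum_RU^2(\nu_c-\nu'_c)^2\le4e^{-x}\sum_{c\in\mathcal P}z_c^2\,\mathbb E_cU^2\le K\alpha Qe^x\varepsilon.$$

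Multiplying the first bound of Lemma 2 by $e^{-x}$ and summing over $c\in\mathcal P$ gives
$$\mathbb E[\widetilde W^2\mathbf 1\{r\ge1\}+r(\widetilde W-e^x)^2]\le Kne^x\varepsilon. \tag{A.7}$$
The variable $\widetilde W$ is a function of the count history. By (E), Lemma 3 and (A.7), the other two terms also contribute at most $K\alpha Qe^x\varepsilon$.

Each boundary term arises from at most one censoring. Compensation gives
$$\mathbb E\Omega_1^2=\int e^{-x}\sum_{c\in\mathcal P}f_c^2\,\mathbb E_c[\omega_c^2;\ r=1]\,dx,\qquad\mathbb E\Omega_2^2\le2\int\mathbb E\Big[\widetilde W^2\sum_Ra_l^2\sum_Rf_l^2;\ r=2\Big]dx.$$
Both integrands are at most $K\alpha Qe^x\varepsilon$. For the first, use $\omega_c=U+a_c\widetilde W$, Lemma 2 and (A.3). For the second, use (E), Lemma 3 and (A.7).

Since $\int Q\varepsilon e^xdx\le\rho$, (3.1) follows. For (3.2), note that $\alpha\le\sum a_i^2/n_t$, that $Q\le n\nu(t)^2$, and that $Q(s)=0$ for $s\ge t$. ∎

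### A.5 Proof of Theorem 2

*Part (a).* Given $T_1>s$, the count $n(s)-1$ is binomial, and the conditional mean of $1/n(s)$ is at most $1/\{NS(s)\}$. Therefore
$$\mathbb E\rho\le\int Q_0\min\{N,1/(SG)\}\,d(1/G)=o(N)$$
by (M) and dominated convergence. Theorem 1 gives the expansion. By (A.3), $V(a)\le4\alpha\int Q\,d(1/G)=O_p(N)$.

*Truncation.* Let $t_*$ be the right endpoint of $\widetilde T$. Take $u=t_*$ if $\Pr(\widetilde T=t_*)>0$, and otherwise let $u\uparrow t_*$ from below. In both cases $\Pr(\widetilde T\ge u)>0$.

The nondecreasing function $\nu^u=\nu-\nu(\cdot\wedge u)$ satisfies $\nu^u(T)\to0$ almost surely. Otherwise $Q_0$ would be bounded away from zero on a set of infinite $d(1/G)$-measure, contrary to (M). Let $Q^u$ be $Q$ computed for $\nu^u$. By dominated convergence,
$$\mathcal E_u=\frac1N\Big\{\sum_i\nu^u(T_i)^2+\int Q^u\,d(1/G)\Big\}$$
has a mean that does not depend on $N$ and tends to zero.

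Now $L$ is linear in $\nu$, and $V^{1/2}$ is a seminorm in $\nu$. For $\nu^u$ we have $V/N\le4\alpha\mathcal E_u$. So (b) reduces to the *bounded case*, in which $\nu$ is replaced by $\nu(\cdot\wedge u)$. In that case $z_l(s)=0$ whenever $T_l>s\ge u$. For $s<u$, $G(s)$ is bounded away from zero, and so is $n(s)/N$ with probability tending to one. Constants below may depend on $u$.

*Part (b).* In the bounded case, the $i$th summand of $L(a)$ is at most $K(|a_i|+\alpha^{1/2})$ in absolute value. This is $o_p(N^{1/2})$ uniformly in $i$. Expanding the conditional characteristic functions of these independent summands, and using (a), proves (b).

*Part (c).* Define
$$\varphi_i=\nu_i+\int\mathbf 1\{T_i>s\}z_i\,d\xi_i.$$
The remainder in Theorem 1 is linear in $a$, say $\sum a_i\mathcal R_i$. Averaging (3.1) over all sign changes of the $a_i$ gives $\sum a_i^2\,\mathbb E(\mathcal R_i^2\mid\mathcal G)\le K\alpha\rho$. Moreover,
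$$\mathcal R_i=\widehat\theta_i-\varphi_i+\sum_l\int\mathbf 1\{T_i\wedge T_l>s\}\frac{z_i}n\,d\xi_l.$$
The last sum has conditional variance $\int\mathbf 1\{T_i>s\}z_i^2n^{-1}d(1/G)$. By (A.3),
$$\mathbb E\Big\{\sum_ia_i^2(\widehat\theta_i-\varphi_i)^2\,\Big|\,\mathcal G\Big\}\le K\alpha\rho. \tag{A.8}$$

For $\theta\in\mathbb R^N$, let $|\theta|_a^2=\sum(1+a_i^2)\theta_i^2$. Applying (A.8) to $a$ and to unit weights gives $|\widehat\theta-\varphi|_a^2=o_p(N)$. By (A.2) and (A.3), the vector $\varphi^u$ computed for $\nu^u$ satisfies
$$\mathbb E(|\varphi^u|_a^2\mid\mathcal G)\le4(1+\alpha)N\mathcal E_u.$$

Let $\widehat\Gamma(\theta)$ be (3.4) with $\theta$ in place of $\widehat\theta$. Its square root is a seminorm. Put
$$\Xi=\sum_{c:\,\Delta_c=0}(\bar a_{R_c}-\bar a_{\mathcal P(E_c)})^2/|R_c|.$$
By compensation and (E), $\mathbb E(\Xi\mid\mathcal G)\le\alpha\,\mathbb E(\sum_c|R_c|^{-2}\mid\mathcal G)\le2\alpha$.

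The sets $R_c$ are nested and have distinct sizes, so Hardy's inequality gives $\sum_c\bar\theta_{R_c}^2\le4\sum\theta_i^2$. We also have $\bar a_{\mathcal P}^2\le\alpha$ and $\bar\theta_{R_c}^2\le\sum\theta_i^2/|R_c|$. Thus, for all $\theta$ simultaneously,
$$\widehat\Gamma(\theta)\le12\sum a_i^2\theta_i^2+(12\alpha+3\Xi)\sum\theta_i^2\le O_p(1)\,|\theta|_a^2.$$
By the triangle inequality, it now suffices to prove (c) in the bounded case, with $\varphi$ and $d$ in place of $\widehat\theta$ and $\widehat d$.

In that case the $\varphi_i$ are bounded and conditionally independent. Put $\Gamma=\int nb^2\,d(1/G)$. The sum $\sum(a_i\varphi_i+d_i)^2$ has conditional mean
$$\sum(a_i\nu_i+d_i)^2+V(a)+\Gamma.$$
Its conditional variance is at most $K\max_ia_i^2\sum(a_i^2+d_i^2)=o_p(N^2)$. It remains to show that $\widehat\Gamma(\varphi)=\Gamma+o_p(N)$.

If $C_c\ge u$, then $\varphi_l$ is constant on $R_c$, so $c$ contributes zero. Consider $x$ with $\chi(x)<u$, and the four sums of $1$, $a_l$, $\varphi_l$ and $a_l\varphi_l$ over $R(x)$. The sets $R(x)$ are nested. Symmetrization and Doob's inequality therefore show that these sums differ from their conditional means by $O_p(N^{1/2})$, uniformly in $x$.

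For $l\in\mathcal P(x)$,
$$\mathbb E(\varphi_l\mid E_l\ge x,\mathcal G)=e^x\nu_l-\int_0^xe^y\bar\nu(\chi(y))\,dy,$$
and the last term does not depend on $l$. So the empirical covariance of $a$ and $\varphi$ on $R(x)$ is $e^xb+O_p(N^{-1/2})$, uniformly. Hence
$$\widehat\Gamma(\varphi)=\sum_{c:\,\Delta_c=0}e^{2E_c}b(C_c)^2+O_p(N^{1/2}).$$
The contributions of different units are conditionally independent and bounded by $K\alpha$. Their total conditional mean is $\int ne^xb^2dx=\Gamma$. This proves (c).

*Part (d).* In the bounded case, the integrand of $V(a)/N$ converges in probability at each $s$, by the law of large numbers. It is bounded by $KN^{-1}\sum a_i^2$, and $d(1/G)$ is finite on $[0,u)$. So the integral converges.

Whenever $S(s)>0$, we have $n(s)^{-1}\sum_{T_l>s}a_l^2\to_p\mathbb E(A^2\mid T>s)$. Tightness of $\alpha$ therefore implies $\sup_s\mathbb E(A^2\mid T>s)<\infty$. The population version of (A.3) then shows that (3.5) is finite, and that its value for $\nu^u$ tends to zero. Removing the truncation proves (d). ∎

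### A.6 Proofs of the corollaries

For Corollary 1(a), multiply the relation in Theorem 2(b) by $e^{\mathrm iyY_N}$ and take expectations. For (b), apply Theorem 2(c) with $d_i=\psi_i-a_i\nu_i$. Here $\sum d_i^2=O_p(N)$ by (A.2).

For Corollary 2, we first check that $\|(B_1,\dots,B_N)\|_*=O_p(1)$. At an interior horizon, its square is at most $\sum B_i^2/n_t$. In the other case, order the units by decreasing $T_i$ and condition on these times. The $B_i^2$ are then independent, with bounded means and variances. The Hájek–Rényi inequality shows that their largest running average is $O_p(1)$.

Smoothness and the law of large numbers give $|a_i|\le O_p(1)B_i$ and $|a_i-A_i|\le o_p(1)B_i$, uniformly in $i$. So (W) and Theorem 2(d) apply.

In both cases $\mathbb E[B^2\{1+\nu(T)^2\}]<\infty$. By (A1) and (A2), $\mathbf 1\{Z=j\}w_j(X;\gamma_0)\{\nu(T)-m_j\}$ is centered. A Taylor expansion in $\gamma$, with the uniform law of large numbers for the gradient, yields
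$$\sqrt N(\widehat\tau^\circ-\tau)=N^{-1/2}\sum_i(\psi_i^{(j)}-\psi_i^{(j')})+o_p(1).$$
Now apply Corollary 1. The pseudo-observation estimates of $m_j$ and $c_j$ use weights dominated by $O_p(1)B_i$, so they are consistent by Theorem 2(a). This verifies the condition on $\widehat d_i$. ∎

### A.7 Proof of Theorem 3

The assumption $G(T-)>0$ implies $T\le t_*$ almost surely. Under (3.6), $\widetilde T$ has no atom at $t_*$, since otherwise $T$ would be bounded and $G(t_*-)>0$.

Define the i.i.d. variables
$$\varphi_i^\circ=T_i+\int\mathbf 1\{T_i>s\}\{T_i-\mu(s)\}\,d\xi_i(s).$$
Conditioning on $T_i$ shows that $\mathbb E(\varphi_i^\circ-T_i)^2$ is the integral in (3.6). Hence $\varphi_i^\circ$ has infinite variance.

Fix $u<t_*$. With probability tending to one, some $\widetilde T_l$ exceeds $u$. Let $\widehat\mu$ be the mean of $\widehat F$ conditioned on $(u,\infty)$. Deleting a unit with $\widetilde T_i\le u$ leaves this conditional distribution unchanged. For such a unit, with brackets indicating the transformation,
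$$\widehat\theta_i=\widehat\theta_i[v\wedge u]+(\widehat\mu-u)\,\widehat\theta_i[\mathbf 1\{v>u\}]. \tag{A.9}$$

We claim that $\widehat\mu\to_p\mu(u)$. Let $\widehat S=1-\widehat F$. For the transformation $\mathbf 1\{v>s\}$, the final value of the martingale $\Theta$ in A.2 dominates $N\widehat S(s)$. Thus $\mathbb E\widehat S(s)\le S(s)$. Pointwise consistency of $\widehat S$ and dominated convergence give $\mathbb E\int|\widehat S-S|\,ds\to0$, which proves the claim.

Apply (A.8), with unit weights, to the two bounded transformations in (A.9). For each, $\bar\nu(s)$ converges uniformly on $[0,u]$ to its population version. On $\{\widetilde T_i\le u\}$, the variable $\varphi_i^\circ$ coincides with its analogue for the transformation $v\wedge u+\{\mu(u)-u\}\mathbf 1\{v>u\}$. Indeed, the conditional means agree for $s\le u$, and the coefficient of $T_i$ vanishes when $i$ is censored. Consequently,
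$$N^{-1}\sum_{\widetilde T_i\le u}(\widehat\theta_i-\varphi_i^\circ)^2\to_p0.$$

Let $\bar\theta$ be the mean pseudo-observation, and put $s_N^2=N^{-1}\sum(\widehat\theta_i-\bar\theta)^2$. Then
$$s_N^2\ge\Pr(\widetilde T\le u)\,\mathbb V(\varphi^\circ\mid\widetilde T\le u)-o_p(1).$$
Letting $u\uparrow t_*$ shows that $s_N\to_p\infty$.

Code the treatments as signs $\zeta_i$. When both arms are nonempty,
$$\sqrt N|\widehat\tau|\ge2N^{-1/2}\Big|\sum_i\zeta_i(\widehat\theta_i-\bar\theta)\Big|.$$
The signs are independent of the pseudo-observations. By the Paley–Zygmund inequality, the right side is at least $s_N$ with conditional probability at least $3/16$. This proves the first assertion.

Finally, $Q_0(s)=S(s)[\mathbb V(T\mid T>s)+\{\mu(s)-s\}^2]$. Under the residual-lifetime assumption, failure of (3.3) therefore implies (3.6). If (3.3) holds, Theorem 2(d) and Corollary 1 give asymptotic normality. ∎
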